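\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\title{Sharp derivative growth for random tanh neural networks with weight-dependent biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{abstract}
Dick, Feischl and Zehetgruber proved that, for any fixed biases, a wide $\tanh$ network with Xavier weights has with high probability a Lipschitz constant independent of the depth $L$, and mixed derivatives polynomial in $L$. We determine how far this extends to biases that may depend on the weights, as trained biases do. With the weights frozen, we construct biases of size at most $\varepsilon$ in every neuron for which a first derivative is at least $c\varepsilon^2\exp(cL\sqrt\varepsilon)$. The exponent is sharp: on a single event of high probability, all biases of this size give a Lipschitz constant at most $\varepsilon^{1/4}\exp(CL\sqrt\varepsilon)$, with corresponding bounds for derivatives of every order. The estimate of Dick, Feischl and Zehetgruber therefore holds simultaneously for all biases up to size of order $(\log L/L)^2$, and no further. The construction uses the biases as controls and rests on an observability inequality for products of Gaussian matrices.
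\end{abstract}

\maketitle

\section{Introduction}

Bounds on the input derivatives of a neural network control its sensitivity to perturbations and enter the error analysis of quasi-Monte Carlo training. Multiplying the operator norms of the layers gives bounds that are exponential in the depth. Dick, Feischl and Zehetgruber \cite{DFZ} showed that random networks behave much better. Consider a $\tanh$ network with Xavier weights, $L$ hidden layers, input dimension $n_0$ and width $n\gtrsim L^3n_0^2(1+\log n_0)$. They prove that, with high probability, its realization satisfies
\begin{equation}\label{eq:DFZ}
 |D^u\cR(x)|\le C_0|u|!\,(C_1L)^{|u|-1}\prod_{j\in u}\beta_j
 \qquad\text{for all }\emptyset\ne u\subseteq[n_0],\ x\in[0,1]^{n_0},
\end{equation}
where $D^u=\prod_{j\in u}\partial_j$ and $1\le\beta_j\le3$.

The biases in \eqref{eq:DFZ} are arbitrary and the constants do not depend on them. They are, however, fixed before the weights are drawn. The authors point out that an application to training requires either regularization or a region of parameters in which the bounds persist. It is natural to expect that this region contains all biases. At $x=0$ with zero biases, every activation has its largest possible slope, so a change of the biases can only reduce each slope. For orthogonal hidden matrices, the Lipschitz constant is indeed bounded uniformly in the biases and the depth.

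We show that Gaussian matrices behave differently. Arbitrarily small biases, chosen after the weights, make the derivatives grow exponentially with the depth. We find the growth rate and the size of the region up to absolute constants.

\subsection{Related work.}
Most derivative estimates for random networks concern biases that are independent of the weights. Besides \cite{DFZ}, these include the Lipschitz estimates for ReLU networks in \cite{Dirksen}, the cumulant expansions in \cite{Hanin}, and the polynomial growth laws for higher derivatives at criticality in \cite{DiLillo,Singh}. Networks with random weights and learned biases have been studied for their expressivity \cite{Williams} and their training dynamics \cite{Chaudhari}.

Estimates that are uniform near the initialization appear in convergence proofs for wide networks. Allen-Zhu, Li and Song \cite{ALS} show for ReLU networks that partial Jacobians at a fixed input have norm $O(\sqrt L)$, and they prove stability under weight perturbations of inverse polynomial size. The scale $m^{-3/2}$ that appears below for blocks of $m$ layers corresponds to the resolvent estimate $\|(\lambda-a)^{-1}\|\asymp(\lambda-1)^{-3/2}$, $\lambda\downarrow1$, of Haagerup, Kemp and Speicher \cite{HKS} for a circular operator $a$. These results concern additive changes of the matrices. Biases act on the Jacobian only through contractions, which are tied to the trajectory of the input. We know of no earlier result that gives exponential growth from small biases alone, or that identifies its rate.

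We use several known ideas: Gordon's min-max inequality \cite{Gordon85,Gordon88}, the duality between observation and control \cite{DR}, Gaussian conditioning as in \cite{Bolthausen}, and the majorant series of \cite{DFZ}. The construction exploits the near-orthogonality of forward and backward vectors in deep random networks, which is related to the backward-feature angle of \cite{CN}.

\subsection{Setting and main result.}
Let $W^{(0)}\in\R^{n\times n_0}$, $W^{(1)},\dots,W^{(L-1)}\in\R^{n\times n}$ and $W^{(L)}\in\R^{1\times n}$ have independent centered Gaussian entries with the Xavier variances $2/(n_0+n)$, $1/n$ and $2/(n+1)$, respectively. For $b=(b_1,\dots,b_L)\in(\R^n)^L$ put
\[
 h_0=x,\qquad z_\ell=W^{(\ell-1)}h_{\ell-1}+b_\ell,\qquad h_\ell=\tanh z_\ell,\qquad \cR_b(x)=z_{L+1}=W^{(L)}h_L .
\]
This is the network of \cite{DFZ} without the output bias, which does not affect derivatives.

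\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $\eta\in(0,1)$, let $CL^{-2}\le\varepsilon\le1$, and suppose that
\begin{equation}\label{eq:width}
 n\ge\frac C\varepsilon\Big(n_0+\frac L\eta+\frac{\log(2/\varepsilon)}{\sqrt\varepsilon}\Big).
\end{equation}
\begin{enumerate}
\item[(i)] For each $x\in[0,1]^{n_0}$ and $j\in[n_0]$, with probability at least $1-\eta$,
\[
 \max_{\|b\|_\infty\le\varepsilon}|\partial_j\cR_b(x)|\ge c\,\varepsilon^2e^{cL\sqrt\varepsilon}.
\]
\item[(ii)] With probability at least $1-\eta$, the estimates
\[
 \|\nabla\cR_b(x)\|_2\le\varepsilon^{1/4}e^{CL\sqrt\varepsilon},\qquad
 |\partial^\nu\cR_b(x)|\le|\nu|!\,L^{|\nu|-1}\big(\varepsilon^{1/4}e^{CL\sqrt\varepsilon}\big)^{|\nu|}
\]
hold simultaneously for all $\|b\|_\infty\le\varepsilon$, all $x\in[0,1]^{n_0}$ and all $\nu\in\N_0^{n_0}\setminus\{0\}$. On the same event they remain true if only $\|b_\ell\|_2\le\varepsilon\sqrt n$ is assumed for each $\ell$, and each weight matrix is also changed by at most $\varepsilon^{3/4}$ in operator norm.
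\end{enumerate}
\end{theorem}

Thus the worst-case growth rate per layer is of exact order $\sqrt\varepsilon$. For fixed $\varepsilon$ and $\eta$, a width linear in $L+n_0$ suffices. Corollary~\ref{cor:threshold} deduces the threshold $(\log L/L)^2$ for \eqref{eq:DFZ} at the widths considered in \cite{DFZ}.

\subsection{Contributions.}
The argument works with blocks of $m\approx\varepsilon^{-1/2}$ layers and has three parts.
\begin{enumerate}
\item We prove an observability inequality for products of Gaussian matrices. It shows that a signal of root-mean-square size $r$ can be created within a block, and removed again, by controls of size $m^{-3/2}r$.
\item A preactivation $z$ of size $r$ damps a tangent vector by about $r^2$ in all directions, and by a further $2r^2$ in the direction of $z$. Suppose that $z$ is positively correlated with the tangent vector and negatively correlated with the vector propagated backward from the end of the block. Then the second damping increases the output. We construct a signal for which this gain outweighs the first damping. The choice $r\approx m^{-1/2}$ gains a fixed factor per block and costs biases of size $m^{-2}$.
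\item For the upper bound we follow the norms of all reachable activations and tangent vectors, together with their correlations with a random direction. Gordon's inequality reduces this to planar recursions, which we control for all depths.
\end{enumerate}
Section~\ref{sec:control} treats the linear control problem, Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:upper} the upper bound. Section~\ref{sec:cons} returns to \eqref{eq:DFZ}. The appendix contains three auxiliary lemmas.

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$. For $x,y\in\R^n$ we use the normalized quantities
\[
 \ip{x}=\frac1n\sum_ix_i,\qquad \ip{x,y}=\ip{xy},\qquad \|x\|=\ip{x,x}^{1/2},
\]
where products and scalar functions of vectors are taken componentwise. A \emph{unit vector} has $\|x\|=1$. The usual $\ell^p$ norms are $\|\cdot\|_p$, with operator norms $\|\cdot\|_{2\to p}$. A \emph{Gaussian vector} has law $\mathcal N(0,I_n)$, and a \emph{Gaussian matrix} is an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. The letters $c,C$ denote positive absolute constants that may change from line to line.

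Unless stated otherwise, the scale $m$ exceeds a large absolute constant, and
\[
 \zeta:=m^{-3/2},\qquad n\ge Cm^3\log m
\]
with $C$ large. An event is \emph{likely} if it fails with probability at most $Cm^2/n$. By Chebyshev's inequality, an average of $n$ i.i.d.\ variables of bounded variance is likely to be within $1/m$ of its mean. Gaussian and spherical concentration \cite{Vershynin} give deviations of size $\zeta$ with probability at most $Ce^{-cn\zeta^2}$. By the assumption on $n$, it is likely that none of $O(m^3)$ such deviations occurs. We use these facts without further comment.

\section{Control of products of Gaussian matrices}\label{sec:control}

Let $m$ be an integer, let $M_1,\dots,M_m$ be independent Gaussian matrices, and put $J_{t,s}=M_t\cdots M_{s+1}$, with $J_{s,s}=I$. Part (i) of the next result is well known. Part (ii) is the observability inequality.

\begin{proposition}\label{prop:obs}
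Fix $t,T\in[m]$ and a unit vector $e$. Outside an event of probability $Cte^{-cn\zeta^2}$, the following holds for all $q_0\in\R^n$, with $q_\ell=J_{\ell,0}q_0$.
\begin{enumerate}
\item[(i)] $\|q_t\|\le C\sqrt t\,\|q_0\|$.
\item[(ii)] If $T\le t\le3T$ and $\Sigma=\sum_{\ell=0}^{T-1}\|q_\ell\|$, then $\|q_t\|\le C\Sigma/T$ and $|\ip{e,q_t}|\le C\Sigma/T^{3/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:gordon} to the open set of all sequences $(q_0,\dots,q_t)$ that violate (i) or (ii). It then suffices to prove (i) and (ii) for all sequences with
\[
 \|q_\ell-r_{\ell-1}G_\ell\|\le\ip{g_\ell,q_{\ell-1}}+\zeta r_{\ell-1}\quad(\ell\in[t]),\qquad r_\ell:=\|q_\ell\|,
\]
where the $G_\ell,g_\ell$ are independent Gaussian vectors. Put $g_{t+1}=e$ and $w_\ell=|\ip{g_{\ell+1},q_\ell}|/\|g_{\ell+1}\|\le r_\ell$. We may assume that $\|G_\ell\|$ and $\|g_\ell\|$ are within $\zeta$ of $1$ and that $|\ip{G_\ell,g_{\ell+1}}|\le\zeta$. Then $G_\ell$ is within $C\zeta$ of a unit vector orthogonal to $g_{\ell+1}$. Since $(w+C\zeta r)^2\le(1+1/m)w^2+Cm^{-2}r^2$, Lemma~\ref{lem:identity} gives, for every $\lambda\ge-1$,
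\begin{equation}\label{eq:rec}
 w_{\ell+1}^2+\lambda r_{\ell+1}^2\le(1+\lambda)\big[(1+1/m)w_\ell^2+(\lambda+Cm^{-2})r_\ell^2\big].
\end{equation}
For $\lambda\ge1/m$, the quantity $w_\ell^2+\lambda r_\ell^2$ therefore grows by a factor of at most $(1+\lambda)(1+C/m)$ per step. Taking $\lambda=1/t$ proves (i).

For (ii), fix $s\in[T]$ and put
\[
 \lambda_\ell=\frac4s-\frac3{\ell+3},\qquad E_\ell=w_\ell^2+\lambda_\ell r_\ell^2 .
\]
Then $E_0\le4r_0^2$ and $\lambda_s\ge1/s$. For $\ell<s$, inequality \eqref{eq:rec} with $\lambda=\lambda_{\ell+1}$ gives
\[
 E_{\ell+1}\le(1+\lambda_{\ell+1})(1+1/m)\big[E_\ell+C(\ell+1)^{-2}r_\ell^2\big].
\]
Moreover, $\prod_{j=\ell+1}^s(1+\lambda_j)(1+1/m)\le C((\ell+4)/(s+4))^3$. With $K=\max_{\ell<T}(\ell+1)r_\ell$ we obtain
\[
 w_s^2+\frac{r_s^2}s\le\frac C{s^3}\sum_{\ell<s}(\ell+1)r_\ell^2\le\frac{CK\Sigma}{s^3}.
\]
This holds for every $s\in[T]$, and $r_0^2\le K\Sigma$. Hence $K^2\le CK\Sigma$, that is, $K\le C\Sigma$. The case $s=T$ now reads $w_T^2+r_T^2/T\le C\Sigma^2/T^3$. At most $2T$ further steps with $\lambda=1/T$ change this bound by a constant factor.
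\end{proof}

A \emph{trajectory} with \emph{controls} $d_\ell$ is a sequence satisfying $y_\ell=M_\ell y_{\ell-1}+d_\ell$. Once a trajectory has been steered to zero, we continue it with zero controls.

\begin{lemma}\label{lem:control}
Fix $h\in\R^n$ and an integer $1\le T\le m/3$. The following statements are likely.
\begin{enumerate}
\item[(a)] For all $0\le s\le t\le m$, we have $\|J_{t,s}\|_{2\to2}\le C\sqrt{t-s+1}$, $\tr(J_{t,s}^\top J_{t,s})\le2n$, and $\|J_{t,0}h\|=(1+O(m^{-1/2}))\|h\|$.
\item[(b)] Let $\tau\in\{T,2T\}$. Every trajectory $y_0=0,y_1,\dots,y_\tau$ with controls of norm at most $\alpha$ can be continued to $y_{\tau+T}=0$ with controls of norm at most $C\alpha$.
\item[(c)] There is a trajectory from $y_0=h$ to $y_T=0$ with controls of norm at most $CT^{-3/2}\|h\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator norm bound is Proposition~\ref{prop:obs}(i). Each new factor multiplies $\tr(J_{t,s}^\top J_{t,s})$ and $\|J_{t,0}h\|^2$ by a convex combination of independent $\chi_n^2/n$ variables, which we may assume to be within $\zeta$ of $1$. This proves (a).

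For $\tau\in\{0,T,2T\}$, the compact convex set $\{\sum_{\ell=\tau+1}^{\tau+T}J_{\tau+T,\ell}d_\ell:\|d_\ell\|\le1\}$ has support function
\[
 \Sigma(q)=\sum_{\ell=\tau+1}^{\tau+T}\|J_{\tau+T,\ell}^\top q\| .
\]
Thus $y_\tau$ can be steered to zero with controls of norm at most $\alpha'$ whenever $|\ip{q,J_{\tau+T,\tau}y_\tau}|\le\alpha'\Sigma(q)$ for all $q$. We apply Proposition~\ref{prop:obs}(ii) to $M_{\tau+T}^\top,M_{\tau+T-1}^\top,\dots$. In case (b) it gives
\[
 |\ip{q,J_{\tau+T,\tau}y_\tau}|\le\alpha\sum_{s=1}^\tau\|J_{\tau+T,s}^\top q\|\le C\alpha\Sigma(q).
\]
In case (c), with $e$ parallel to $h$, it gives $|\ip{J_{T,0}^\top q,h}|\le CT^{-3/2}\|h\|\Sigma(q)$.
\end{proof}

Fix a unit vector $v_0$ and define the forward and backward vectors
\[
 v_\ell=J_{\ell,0}v_0,\qquad u_\ell=J_{m,\ell}^\top v_m .
\]
Then $\ip{u_\ell,v_\ell}=\|v_m\|^2$. By Lemma~\ref{lem:control}(a), it is likely that $\|v_\ell\|=1+O(m^{-1/2})$ and $\|u_\ell\|\le C\sqrt m$ for all $\ell$.

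\begin{lemma}\label{lem:backward}
Fix $\mu_1,\dots,\mu_m\ge0$ and put $p_\ell=\sum_{s\ge\ell}\mu_sJ_{s,\ell}^\top v_s$. It is likely that
\[
 \|p_\ell\|^2\ge\frac14\sum_{j=\ell}^m\Big(\sum_{s=j}^m\mu_s\Big)^2\qquad\text{for all }\ell\in[m].
\]
In particular, it is likely that $\|u_\ell\|^2\ge(m-\ell+1)/4$ for all $\ell\in[m]$.
\end{lemma}

\begin{proof}
Condition on $v_0,\dots,v_m$, and let $\Pi_j$ be the orthogonal projection onto $v_j^\perp$. Then
\[
 M_{j+1}=\frac{v_{j+1}v_j^\top}{\|v_j\|_2^2}+M'_{j+1}\Pi_j
\]
with independent Gaussian matrices $M'_{j+1}$. Since $\ip{p_j,v_j}=\sum_{s\ge j}\mu_s\|v_s\|^2$, the component of $p_j$ along $v_j$ has squared norm at least $\frac12(\sum_{s\ge j}\mu_s)^2$. For $j<m$, the orthogonal component is $\Pi_j(M_{j+1}')^\top p_{j+1}$, and $p_{j+1}$ is independent of $M'_{j+1}$. Its squared norm is $\|p_{j+1}\|^2$ times a $\chi^2_{n-1}/n$ variable, which we may assume to be at least $1-\zeta$. The claim follows by iteration, since $(1-\zeta)^m\ge1/2$.
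\end{proof}

The leading effect of small preactivations $y_\ell$ on the derivative will turn out to be $-Q(y)$, where
\[
 Q(y)=\sum_{\ell=1}^m\Big(\|y_\ell\|^2\ip{u_\ell,v_\ell}+2\ip{y_\ell,v_\ell}\ip{y_\ell,u_\ell}\Big).
\]

\begin{proposition}\label{prop:packet}
It is likely that there is a trajectory $y^*$ with $y_0^*=y_m^*=0$, with controls of norm at most $Cm^{-3/2}$, and with $Q(y^*)\le-cm$.
\end{proposition}

\begin{proof}
Let $1\le T\le m/3$ be an integer to be chosen. The constants below do not depend on $T$. We combine two trajectories starting at zero, the first correlated with $v$ and the second with $u$.

Take $\mu_s=1$ for $s\le T$ and $\mu_s=0$ otherwise. Lemma~\ref{lem:backward} gives $\|p_\ell\|\ge c(T-\ell+1)^{3/2}$ for $\ell\le T$. Let $y$ have the controls $T^{-3/2}p_\ell/\|p_\ell\|$ for $\ell\le T$, and steer it to $y_{2T}=0$. For the steering we take the controls of least Euclidean norm among those minimizing $\max_\ell\|d_\ell\|$. Then $y$ is a measurable function of $M_1,\dots,M_{2T}$. By Lemma~\ref{lem:control}, all its controls have norm at most $CT^{-3/2}$, and $\|J_{t,s}y_s\|\le C$ for $s\le t\le2T$. The sums $S_\ell=\sum_{s\ge\ell}\ip{y_s,v_s}$ vanish for $\ell\ge2T$ and satisfy
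\[
 S_1-S_{T+1}=T^{-3/2}\sum_{\ell\le T}\|p_\ell\|\ge cT,\qquad |S_\ell-S_{\ell+1}|\le C .
\]
It follows that $\sum_{\ell\le2T}|S_\ell|\ge cT^2$.

Given $M_1,\dots,M_{2T}$, the law of $u_{2T}=J_{m,2T}^\top J_{m,2T}v_{2T}$ is invariant under the orthogonal maps that fix $v_{2T}$. Its component along $v_{2T}$ has norm at most $C$. The other component has norm at most $C\sqrt m$ and a uniformly distributed direction. It is therefore likely that
\begin{equation}\label{eq:yu}
 |\ip{y_s,u_s}|=|\ip{J_{2T,s}y_s,u_{2T}}|\le C+C\zeta\sqrt m\le C\qquad(s\le2T).
\end{equation}

Let $y'$ have the controls $d'_\ell=T^{-3/2}\sign(S_\ell)u_\ell/\|u_\ell\|$ for $\ell\le2T$, and steer it to $y'_{3T}=0$ by Lemma~\ref{lem:control}(b). Then $\|y'_s\|\le C$. Since $\ip{y'_s,u_s}=\sum_{\ell\le s}\ip{d'_\ell,u_\ell}$, we have $|\ip{y'_s,u_s}|\le C\sqrt{m/T}$ and
\[
 \sum_s\ip{y_s,v_s}\ip{y'_s,u_s}=\sum_\ell S_\ell\ip{d'_\ell,u_\ell}=T^{-3/2}\sum_{\ell\le2T}|S_\ell|\,\|u_\ell\|\ge c\sqrt{mT}.
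\]
Together with \eqref{eq:yu}, this gives for $0<\theta\le1$
\[
 Q(y-\theta y')\le CT-c\theta\sqrt{mT}+C\theta^2\sqrt{mT}.
\]
We first fix $\theta$ small, and then take $T=\lfloor c'm\rfloor$ with $c'>0$ small. The right-hand side is then at most $-T$, and $y^*=y-\theta y'$ has the required properties.
\end{proof}

\section{Biases that produce exponential growth}\label{sec:lower}

To pass from the linear system to the network, we measure errors in the norms
\[
 |x|_\ell=\max_{\ell\le t\le m}\|J_{t,\ell}x\| .
\]
If Lemma~\ref{lem:control}(a) holds with $h=v_0$, then
\begin{equation}\label{eq:norms}
 \|x\|\le|x|_\ell\le C\sqrt m\,\|x\|,\qquad |M_\ell x|_\ell\le|x|_{\ell-1},\qquad |\ip{u_\ell,x}|\le2|x|_\ell .
\end{equation}

\begin{lemma}\label{lem:haar}
Fix such matrices $M_1,\dots,M_m$, an index $\ell\in[m]$ and unit vectors $x_1,x_2$. Let $O$ be a Haar orthogonal matrix. It is likely that $\ip{|Ox_1|^{10}+|Ox_2|^{10}}\le C$ and that both vectors
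\[
 \xi=O^\top\big((Ox_1)^2\,Ox_2\big)-x_2-2\ip{x_1,x_2}x_1
 \qquad\text{and}\qquad
 \xi=\sqrt{\pi/2}\;O^\top\sign(Ox_1)-x_1
\]
satisfy $|\xi|_\ell\le C$ and $|\ip{u_\ell,\xi}|\le Cm^{-1/2}$.
\end{lemma}

\begin{proof}
Let $V$ be the span of $x_1,x_2$ in the first case, and the span of $x_1$ in the second. The image under $O$ of an orthonormal basis of $V$ has the law of the columns of $\mathsf G(\mathsf G^\top\mathsf G/n)^{-1/2}$, where $\mathsf G$ has independent Gaussian columns. It is therefore likely that the empirical moments of degree at most $10$ of these images, and $\ip{|Ox_1|}$, are within $C/m$ of their Gaussian values. This gives the moment bound and $\|\xi\|\le C$. By Wick's formula and $\E|\mathcal N(0,1)|=\sqrt{2/\pi}$, the component of $\xi$ in $V$ has norm at most $C/m$. This component satisfies both estimates by \eqref{eq:norms}.

The law of $\xi$ is invariant under the orthogonal maps that fix $V$ pointwise. Hence the direction $\omega$ of its component in $V^\perp$ is uniform. We have $\E\|J_{t,\ell}\omega\|^2\le2n/(n-2)$. By spherical concentration, it is likely that $\|J_{t,\ell}\omega\|\le2+C\zeta\sqrt m$ for all $t$, and that $|\ip{u_\ell,\omega}|\le C\zeta\sqrt m$.
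\end{proof}

\begin{proposition}\label{prop:block}
There are absolute constants $\kappa,\gamma>0$ with the following property. Fix $h_0,k_0\in\R^n$ with $\|h_0\|\le\kappa^2m^{-1/2}$, and let $W_1,\dots,W_m$ be independent Gaussian matrices. With probability at least $1-Cm^3/n$, there are biases with $\|b_\ell\|_\infty\le m^{-2}$ for which the recursion
\[
 h_\ell=\tanh(W_\ell h_{\ell-1}+b_\ell),\qquad k_\ell=\tanh'(W_\ell h_{\ell-1}+b_\ell)\,(W_\ell k_{\ell-1})
\]
gives $\|h_m\|\le\kappa^2m^{-1/2}$ and $\|k_m\|\ge(1+\gamma)\|k_0\|$.
\end{proposition}

\begin{proof}
We may assume $\|k_0\|=1$, and we put $v_0=k_0$. The constants $c,C$ below do not depend on $\kappa$. We choose $\kappa$ small and then require $m^{-1/2}\le\kappa^3$.

We realize the weights as $W_\ell=O_\ell M_\ell O_{\ell-1}^\top$, where $O_0=I$ and $O_1,\dots,O_m$ are independent Haar orthogonal matrices, independent of the $M_\ell$. These $W_\ell$ are independent Gaussian matrices. We condition on matrices $M_\ell$ that satisfy Proposition~\ref{prop:packet}, as well as Lemma~\ref{lem:control} for $T=\lfloor m/3\rfloor$ and $h\in\{h_0,v_0\}$.

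Let $y^0$ be the trajectory from $h_0$ to zero given by Lemma~\ref{lem:control}(c). Put $y=y^0+\kappa m^{-1/2}y^*$, and let $d_\ell$ be its controls. Then $y_0=h_0$ and $y_m=0$. By \eqref{eq:norms},
\[
 \|d_\ell\|\le C\kappa m^{-2},\qquad |y^*_\ell|_\ell\le C,\qquad |y^0_\ell|_\ell\le C\kappa^2m^{-1/2},\qquad |v_\ell|_\ell\le2 .
\]
We choose the biases
\[
 b_\ell=\sqrt{\pi/2}\;\|d_\ell\|\sign(O_\ell d_\ell),
\]
which satisfy $\|b_\ell\|_\infty\le m^{-2}$ for small $\kappa$. Put $\bar h_\ell=O_\ell^\top h_\ell$ and $\bar k_\ell=O_\ell^\top k_\ell$. We claim that, for an absolute constant $C'$,
\begin{equation}\label{eq:track}
 |\bar h_\ell-y_\ell|_\ell\le C'\ell\kappa^3m^{-3/2},\qquad |\bar k_\ell-v_\ell|_\ell\le C'\ell\kappa^2m^{-1}.
\end{equation}

This is true for $\ell=0$. Assume it for $\ell-1$, and put $z=M_\ell\bar h_{\ell-1}$ and $\tilde v=M_\ell\bar k_{\ell-1}$. If $C'\kappa^2\le1$, then $|z|_\ell\le C\kappa m^{-1/2}$ and $|\tilde v|_\ell\le3$, with $C$ independent of $C'$. The vectors $z,\tilde v,d_\ell$ are independent of $O_\ell$, and
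\[
 \bar h_\ell=O_\ell^\top\tanh(O_\ell z+b_\ell),\qquad \bar k_\ell=O_\ell^\top\big(\tanh'(O_\ell z+b_\ell)\,O_\ell\tilde v\big).
\]
For all real $t,b$ we have
\begin{align*}
 |\tanh(t+b)-t-b+t^3/3|&\le C(|t|^5+|b|t^2+|b|^3),\\
 |\tanh'(t+b)-1+t^2|&\le C(t^4+|b|).
\end{align*}
We insert these expansions and apply Lemma~\ref{lem:haar} to the directions of $z$, $\tilde v$ and $d_\ell$. By the moment bound, the two remainders have norm at most $Cm^{-5/2}$ and $Cm^{-2}$. In view of \eqref{eq:norms}, it is likely that
\begin{gather}
 |\bar h_\ell-z-d_\ell|_\ell\le C|z|_\ell^3+Cm^{-2},\qquad |\bar k_\ell-\tilde v|_\ell\le C|z|_\ell^2+Cm^{-3/2},\label{eq:step1}\\
 \ip{u_\ell,\bar k_\ell-\tilde v}=-\|z\|^2\ip{u_\ell,\tilde v}-2\ip{z,\tilde v}\ip{z,u_\ell}+O(m^{-3/2}).\label{eq:step2}
\end{gather}
Since $m^{-1/2}\le\kappa^3$, the bounds \eqref{eq:step1} give \eqref{eq:track} for $\ell$. The total failure probability over the $m$ steps is at most $Cm^3/n$.

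As $y_m=0$, we obtain $\|h_m\|\le C'\kappa^3m^{-1/2}\le\kappa^2m^{-1/2}$. Moreover, at every step,
\[
 |z-\kappa m^{-1/2}y^*_\ell|_\ell\le C\kappa^2m^{-1/2},\qquad |\tilde v-v_\ell|_\ell\le C\kappa^2 .
\]
We substitute these approximations into \eqref{eq:step2}, using the last inequality in \eqref{eq:norms}, and sum over $\ell$. The left-hand sides telescope, because $\ip{u_\ell,\tilde v}=\ip{u_{\ell-1},\bar k_{\ell-1}}$. Hence
\[
 \ip{v_m,\bar k_m}-\|v_m\|^2=-\frac{\kappa^2}mQ(y^*)+O(\kappa^3)\ge c\kappa^2-C\kappa^3 .
\]
Since $\|v_m\|=1+O(\kappa^3)$, the Cauchy--Schwarz inequality gives $\|k_m\|\ge1+c\kappa^2/2$ for small $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $m$ be the larger of $\lceil\varepsilon^{-1/2}\rceil$ and a large absolute integer. Since $L\sqrt\varepsilon\ge C$, we can split $W^{(1)},\dots,W^{(L-2)}$ into at least $cL\sqrt\varepsilon$ consecutive blocks with lengths in $[m,2m]$. Condition \eqref{eq:width} implies the standing assumption on $n$ for these lengths. We order the blocks so that their lengths do not increase.

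Put $k_\ell=\sqrt n\,\partial_jh_\ell(x)$ and $b_1=0$. With probability $1-Ce^{-cn}$ we have $\|W^{(0)}\|_{2\to2}\le3$, and then $\|h_1\|\le3\sqrt{n_0/n}\le\kappa^2(2m)^{-1/2}$. Each index $i$ satisfies $|(W^{(0)}x)_i|\le1$ and $\sqrt n\,|W^{(0)}_{ij}|\ge1$ with probability at least $1/5$, independently of the others. Hence $\|k_1\|\ge c$ with probability $1-Ce^{-cn}$.

We apply Proposition~\ref{prop:block} to the blocks in turn, each time conditionally on the earlier weights. The conditions on the biases are closed and the biases range over a compact set. The lexicographically first choice is therefore a measurable function of the weights up to the end of the block \cite[Appendix]{DFZ}. With probability at least $1-CLm^2/n$, we obtain
\[
 \|h_{L-1}\|\le m^{-1/2},\qquad \|k_{L-1}\|\ge ce^{cL\sqrt\varepsilon}.
\]

Put $z=W^{(L-1)}h_{L-1}$ and $v=W^{(L-1)}k_{L-1}$. Then
\[
 \partial_j\cR_b(x)=n^{-1/2}\sum_iW_i^{(L)}v_i\tanh'(z_i+b_{L,i}).
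\]
The triples $(W_i^{(L)},v_i,z_i)$ are conditionally i.i.d. With probability $1-Ce^{-cn}$, at least $cn$ of them satisfy $|W_i^{(L)}|\ge n^{-1/2}$, $|v_i|\ge\|k_{L-1}\|$ and $|z_i|\le1$. For these indices, the oscillation of $\tanh'$ on $[z_i-\varepsilon,z_i+\varepsilon]$ is at least $\tanh^2(|z_i|+\varepsilon)-\tanh^2|z_i|\ge c\varepsilon^2$. The coordinates of $b_L$ can be chosen separately. Thus the maximum and the minimum of $\partial_j\cR_b(x)$ over $\|b_L\|_\infty\le\varepsilon$ differ by at least $c\varepsilon^2\|k_{L-1}\|$. The total failure probability is at most $CL/(\varepsilon n)\le\eta$.
\end{proof}

\section{High probability bounds uniform in the biases}\label{sec:upper}

In this section $m=\varepsilon^{-1/2}\le L$, so that $\zeta=\varepsilon^{3/4}$. We call parameters $(\widetilde W,b)$ \emph{admissible} if $\|\widetilde W^{(\ell)}-W^{(\ell)}\|_{2\to2}\le\zeta$ and $\|b_\ell\|\le m^{-2}$ for all $\ell$. The vectors $z_\ell,h_\ell$ now refer to admissible parameters and an input $x\in[0,1]^{n_0}$. With $D_\ell=\diag(\tanh'z_\ell)$, put
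\[
 P_{\ell,s}=D_\ell\widetilde W^{(\ell-1)}\cdots D_{s+1}\widetilde W^{(s)}\quad(0\le s<\ell\le L),\qquad P_{s,s}=I .
\]
We first reduce all derivatives to these partial Jacobians.

\begin{lemma}\label{lem:majorant}
Suppose that $\Gamma\ge1$ and that
\begin{equation}\label{eq:prop}
 \|\widetilde W^{(\ell)}P_{\ell,0}\|_{2\to4}\le\Gamma m^{-1/2}\quad(0\le\ell\le L),\qquad
 \|\widetilde W^{(\ell)}P_{\ell,s}\|_{2\to4}\le\Gamma\quad(1\le s\le\ell\le L).
\end{equation}
Then $|\partial^\nu z_{L+1}|\le|\nu|!\,L^{|\nu|-1}(16\Gamma^2m^{-1/2})^{|\nu|}$ for all $\nu\ne0$.
\end{lemma}

\begin{proof}
For $|\nu|\ge2$ we have $\partial^\nu z_{\ell+1}=\sum_{s=1}^\ell\widetilde W^{(\ell)}P_{\ell,s}\xi_s$, where $\xi_s$ collects the terms with at least two blocks in the Fa\`a di Bruno formula for $\partial^\nu\tanh z_s$. We use $|\tanh^{(r)}|\le r!\,2^{r-1}$ from \cite[Appendix]{DFZ}, and $\|x_1\cdots x_r\|_2\le\prod_i\|x_i\|_4$ for $r\ge2$. By induction on $|\nu|$, we get $\|\partial^\nu z_\ell\|_4\le\Xi_{|\nu|}$ for all $\ell$, where
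\[
 \Xi_1=\Gamma m^{-1/2},\qquad \Xi_k=L\Gamma\sum_{\pi}|\pi|!\,2^{|\pi|-1}\prod_{V\in\pi}\Xi_{|V|},
\]
and $\pi$ runs over the partitions of $[k]$ with at least two blocks.

Put $t=1/(16L\Gamma\Xi_1)$ and $F_k=\sum_{j\le k}\Xi_jt^j/j!$. Comparing coefficients gives
\[
 F_k\le\Xi_1t+L\Gamma\sum_{r\ge2}2^{r-1}F_{k-1}^r .
\]
If $F_{k-1}\le2\Xi_1t=1/(8L\Gamma)$, the last term is at most $4L\Gamma F_{k-1}^2\le\Xi_1t$. Hence $F_k\le2\Xi_1t$ for all $k$, and $\Xi_k\le2\Xi_1k!\,t^{1-k}$.
\end{proof}

\begin{proposition}\label{prop:upper}
Under \eqref{eq:width}, with probability at least $1-CLm^2/n$, the bounds \eqref{eq:prop} hold with $\Gamma=e^{CL/m}$ for all admissible parameters and all $x\in[0,1]^{n_0}$. Here $m\ge1$ need not be large.
\end{proposition}

\begin{proof}
With probability $1-CLe^{-cn}$, all $W^{(\ell)}$ have operator norm at most $3$. If $m$ is bounded by an absolute constant, the resulting bound $4^{L+1}$ suffices. We may therefore assume that $m$ is large.

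Let $H_\ell$ be the set of all values of $h_\ell$. Let $K_\ell$ be the set of all vectors
\[
 \sqrt n\,P_{\ell,0}\xi\quad(\|\xi\|_2\le1)\qquad\text{and}\qquad m^{-1/2}P_{\ell,s}\xi\quad(1\le s\le\ell,\ \|\xi\|\le1).
\]
In both cases the admissible parameters and the input vary. These sets are compact and depend only on $W^{(0)},\dots,W^{(\ell-1)}$. For absolute constants $\theta,A,C_*$ and $a_1\ge2$ to be chosen, put
\[
 \cA=\{(X,Y)\in[0,\infty)^2:X+Y\le A,\ X-Y\le(1-\theta)A\},\qquad a_\ell=a_1(1+C_*/m)^{\ell-1}.
\]
A unit vector $e$ is \emph{good} for layer $\ell$ if
\[
 \big(m^2\ip{e,h}^2,\,m\|h\|^2\big)\in\cA\quad\text{for all }h\in H_\ell,\qquad
 m\ip{e,k}^2+\|k\|^2\le a_\ell^2\quad\text{for all }k\in K_\ell .
\]
Layer $\ell$ is \emph{tame} if a uniformly random unit vector is good with probability at least $1/2$. In that case, by spherical concentration, an independent Gaussian vector is likely to be within $2\zeta$ of a good unit vector. We show by induction that all layers are tame.

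\emph{Step 1: the first layer.}
Suppose that $\|W^{(0)}\|_{2\to2}\le3$. Since $n\ge Cm^2n_0$, we have $\|h_1\|\le\|z_1\|\le2/m$. This gives the condition on $H_1$ if $A\ge8$ and $\theta\le1/2$. The vectors $m^{-1/2}\xi$ with $\|\xi\|\le1$ satisfy the condition on $K_\ell$ in every layer.

For $k=\sqrt n\,P_{1,0}\xi$ with $\|\xi\|_2\le1$, we have $\|k\|\le4$. For any vector $g$,
\[
 |\ip{g,k}|\le n^{-1/2}\|(W^{(0)})^\top g\|_2+\zeta\|g\|+4\|g\tanh^2z_1\|,\qquad \|g\tanh^2z_1\|^2\le\|g^2\|\,\|z_1\| .
\]
With probability at least $1/2$, a Gaussian vector $g$ satisfies $\|(W^{(0)})^\top g\|_2\le C\sqrt{n_0}$, $\|g^2\|\le C$ and $\|g\|\ge1/2$. Then $|\ip{g,k}|\le Cm^{-1/2}\|g\|$. Thus layer $1$ is tame if $a_1$ is large.

Chevet's inequality \cite{Vershynin} gives $\E\|W^{(0)}\|_{2\to4}\le Cn^{-1/2}(\sqrt{n_0}+n^{1/4})\le Cm^{-1/2}$. By Gaussian concentration, the case $\ell=0$ of \eqref{eq:prop} is likely.

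\emph{Step 2: comparison.}
Let $\ell<L$, and condition on earlier weights for which layer $\ell$ is tame. Let $f$ be an independent uniformly random unit vector. We consider all vectors
\[
 z=\widetilde W^{(\ell)}h+b_{\ell+1},\qquad v=\widetilde W^{(\ell)}k/a_\ell,\qquad p\in\{v,\ \sqrt m\,z+v,\ \sqrt m\,z-v\},
\]
with $h\in H_\ell$ and $k\in K_\ell$. We compare them with the following families, in which $G$ is a Gaussian vector independent of $f$, and $r,w\ge0$:
\begin{align}
 z&=rG+\Delta,& \|\Delta\|&\le w+4\zeta r+m^{-2},& &(m^2w^2,mr^2)\in\cA;\tag{Z}\\
 v&=rG+\Delta,& \|\Delta\|&\le w+4\zeta r,& &mw^2+r^2\le1;\tag{V}\\
 p&=rG+\Delta,& \|\Delta\|&\le Cm^{-1/2},& &r\le C.\tag{P}
\end{align}
Suppose that, for some closed set depending only on $f$, it is likely that all vectors of one of these families lie in the set. Then the same is true of the corresponding true vectors.

For $z$, this follows from Lemma~\ref{lem:gordon} with $t=1$, conditionally on $f$. The index set consists of the pairs $(h,z)$ with $h\in H_\ell$ and $z$ outside the closed set, and $s=\zeta\|h\|+m^{-2}$. It is likely that the vector $g$ of that lemma is within $2\zeta$ of a good vector $e$. This leads to (Z) with $r=\|h\|$ and $w=|\ip{e,h}|$. The cases (V) and (P) follow in the same way, with $k/a_\ell$ or $\sqrt m\,h\pm k/a_\ell$ in place of $h$.

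We work on the likely event
\begin{gather*}
 \big|\|G\|-1\big|\le\zeta,\qquad |\ip{f,G}|\le\zeta,\qquad |\ip{f,G^3}|\le1/m,\qquad |\ip{G^4}-3|\le1/m,\\
 \ip{f^2G^2}\ge0.9,\qquad \ip{f^{28}+G^{28}}\le C .
\end{gather*}

\emph{Step 3: the activations.}
Let $z$ be of the form (Z), and put $r'=\|\tanh z\|$ and $w'=|\ip{f,\tanh z}|$. We take $m$ large in terms of $A$, so that $r^4\le\zeta$ and $r^2/m\le\zeta$. Taylor expansion gives
\[
 |\ip{f,\tanh(rG)}|\le C\zeta r,\qquad \|\tanh(rG)\|^2=r^2\big(1-2r^2+O(\zeta)\big).
\]
Thus $\tanh(rG)$ is within $C\zeta r$ of a vector that is orthogonal to $f$ and has squared norm $r^2(1-2r^2)$. Put $s=w+m^{-2}+C'\zeta r$, where $C'$ is large and independent of $A$. Since $\tanh$ is $1$-Lipschitz, Lemma~\ref{lem:identity} gives
\begin{equation}\label{eq:z1}
 w'^2+\lambda r'^2\le(1+\lambda)\big(s^2+\lambda r^2(1-2r^2)\big)\qquad(\lambda\ge-1).
\end{equation}
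By Lemma~\ref{lem:tanh}, $|\tanh z-\tanh(rG)|\le(1-\frac13\tanh^2(rG/2))|\Delta|$ componentwise. Moreover, $\ip{f^2\tanh^2(rG/2)}\ge0.9\,r^2/4-Cr^4\ge3r^2/16$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:z2}
 w'^2\le(1-r^2/16)\,s^2 .
\end{equation}

Put $(X,Y)=(m^2w^2,mr^2)$ and $(X',Y')=(m^2w'^2,mr'^2)$. Then $ms=\sqrt X+(1+C'\sqrt Y)/m$. Averaging \eqref{eq:z2} with \eqref{eq:z1} for $\lambda=\pm2/m$, we find
\[
 X'\pm Y'\le X\pm Y+\frac{F_\pm(X,Y)}m+O_A(m^{-2}),
\]
where
\[
 F_\pm(X,Y)=2\sqrt X+2C'\sqrt{XY}+2Y\pm X\mp2Y^2-\frac{XY}{32}.
\]
On the edge $X-Y=(1-\theta)A$ of $\cA$, we have $Y\le\theta X$ and $X\ge A/2$. For small $\theta$ this gives $F_-\le2\sqrt X-X/2$. On the edge $X+Y=A$, we have $Y\ge\theta A/2$, so that $F_+\le CA-\theta A^2/64$. We fix $\theta$, and then fix $A$ so large that both bounds are negative.

By compactness, $F_\pm\le-c$ in a neighborhood in $\cA$ of the respective edge. Outside that neighborhood the respective constraint has a fixed slack. Hence $(X',Y')\in\cA$ for large $m$. By Step~2, it is likely that $f$ satisfies the condition on $H_{\ell+1}$.

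\emph{Step 4: the tangent vectors.}
Put $B=m^{3/8}$ and $\psi(t)=\sign(t)\min(|t|,B)^3$. By H\"older's inequality with exponent $14$, every $\phi\in[0,1]^n$ with $\ip\phi\le Cm^{-7/4}$ satisfies
\begin{equation}\label{eq:holder}
 \ip{|f|(1+|G|)\phi}\le Cm^{-13/8}.
\end{equation}
We claim that every $p$ of the form (P) satisfies
\begin{equation}\label{eq:p}
 \ip{\mathbf 1_{|p|>B}}\le Cm^{-7/4},\qquad |\ip{f,\psi(p)}|\le Cm^{-1/2},\qquad \ip{|f|\min(|p|,B)^5}\le Cm^{1/4}.
\end{equation}
The first quantity is at most $\ip{(2rG/B)^6}+4\|\Delta\|^2/B^2$. For the other two, we apply \eqref{eq:holder} to $\phi=\min(\Delta^2/B^2,1)$ and use the componentwise bounds
\[
 |\psi(p)-r^3G^3|\le C\big(G^2|\Delta|+B^3\phi+B^{-2}|G|^5\big),\qquad \min(|p|,B)^5\le C\big(|G|^5+B^5\phi\big).
\]

Next let $v$ be of the form (V), and let $\phi$ be any vector as in \eqref{eq:holder}. Then $|\ip{(1-\phi)f,G}|\le C\zeta$, and so $|\ip{f,(1-\phi)v}|\le\|v-(1+1/m)rG\|+C\zeta$. The identity in Lemma~\ref{lem:identity} gives
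\[
 m\|v-(1+1/m)rG\|^2+\|v\|^2=(1+1/m)\big(m\|\Delta\|^2+r^2\|G\|^2\big)\le1+C/m .
\]
Also $\|v\|_4\le\|G\|_4+\|\Delta\|_2$. Hence
\begin{equation}\label{eq:v}
 m\ip{f,(1-\phi)v}^2+\|v\|^2\le1+C/m\quad\text{for all such }\phi,\qquad \|v\|_4\le C\sqrt{n/m}.
\end{equation}

The conditions \eqref{eq:p} and \eqref{eq:v} are closed and do not involve $G$. By Step~2, it is likely that they hold for all true vectors $p$ and $v$. Take true vectors $z,v$, put $y=\sqrt m\,z$, and let $S=\{i:|y_i|+|v_i|>B\}$. Since $|y|+|v|=\max_\pm|y\pm v|$, we have $\ip{\mathbf 1_S}\le Cm^{-7/4}$. From $6y^2v=(y+v)^3-(y-v)^3-2v^3$ and $|m\tanh^2z-y^2|\le y^4/m$ we obtain, componentwise,
\[
 \Big|m\mathbf 1_{S^c}\tanh^2(z)\,v-\frac{\psi(y+v)-\psi(y-v)-2\psi(v)}6\Big|\le B^3\mathbf 1_S+\frac1m\sum_\pm\min(|y\pm v|,B)^5 .
\]
By \eqref{eq:holder} and \eqref{eq:p}, it follows that $|\ip{f,\mathbf 1_{S^c}\tanh^2(z)\,v}|\le C\zeta$.

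With $\phi=\mathbf 1_S\tanh^2z$, the new tangent vector is
\[
 k'=\tanh'(z)\,v=(1-\phi)v-\mathbf 1_{S^c}\tanh^2(z)\,v .
\]
Since $\|k'\|\le\|v\|$ and $\sqrt m\,\zeta=1/m$, estimate \eqref{eq:v} gives $m\ip{f,k'}^2+\|k'\|^2\le(1+C_*/m)^2$ for a suitable $C_*$. Every element of $K_{\ell+1}$ is of the form $a_\ell k'$, or of the form $m^{-1/2}\xi$ with $\|\xi\|\le1$. So $f$ satisfies the condition on $K_{\ell+1}$.

\emph{Step 5: conclusion.}
We have shown that $f$ fails to be good for layer $\ell+1$ with probability at most $Cm^2/n$, jointly in $(W^{(\ell)},f)$. By Markov's inequality, it is likely that layer $\ell+1$ is tame. Thus, with probability at least $1-CLm^2/n$, all layers are tame and, by \eqref{eq:v},
\[
 \|\widetilde W^{(\ell)}k\|_4\le Ca_\ell\sqrt{n/m}\qquad(k\in K_\ell,\ 1\le\ell<L).
\]
The same bound is likely for $\ell=L$. Indeed, $W^{(L)}=\sqrt{2/(n+1)}\,g^\top$, where $g$ is likely to be within $2\zeta$ of a good vector, and $|\widetilde W^{(L)}k|\le\sqrt{2n}\,|\ip{g,k}|+\zeta\sqrt n\,\|k\|$. By the definition of $K_\ell$, these bounds give \eqref{eq:prop}, since $Ca_L\le e^{CL/m}$.
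\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By \eqref{eq:width}, the failure probability in Proposition~\ref{prop:upper} is at most $\eta$. The gradient bound is the first inequality of \eqref{eq:prop} for $\ell=L$. The other bounds follow from Lemma~\ref{lem:majorant}, because $m^{-1/2}=\varepsilon^{1/4}$ and $L/m=L\sqrt\varepsilon\ge1$.
\end{proof}

\section{Consequences for training and Lipschitz continuity}\label{sec:cons}

\begin{corollary}\label{cor:threshold}
There are absolute constants $0<K_1<K_2$ such that, for every $\eta\in(0,1)$, all $L\ge L_0(\eta)$ and all $n\ge L^2(L+n_0)$, the following holds with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] For all $\|b\|_\infty\le(K_1\log L/L)^2$, all $x\in[0,1]^{n_0}$ and all $\nu\ne0$,
\[
 |\partial^\nu\cR_b(x)|\le|\nu|!\,L^{2|\nu|/3-1}.
\]
This remains true if each weight matrix is changed by at most $(K_1\log L/L)^{3/2}$ in operator norm. In particular, \eqref{eq:DFZ} holds throughout this region with $C_0=C_1=1$.
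\item[(b)] Some $b$ with $\|b\|_\infty\le(K_2\log L/L)^2$ satisfies $|\partial_1\cR_b(0)|\ge L$. In particular, for any given $C_0,C_1$, the estimate \eqref{eq:DFZ} fails on this box when $L$ is large.
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed $K>0$ and large $L$, the value $\varepsilon=(K\log L/L)^2$ satisfies the hypotheses of Theorem~\ref{thm:main} with $\eta/2$ in place of $\eta$. We have
\[
 \varepsilon^{1/4}e^{CL\sqrt\varepsilon}=(K\log L)^{1/2}L^{CK-1/2},\qquad c\,\varepsilon^2e^{cL\sqrt\varepsilon}=c\,(K\log L)^4L^{cK-4}.
\]
For large $L$, the first expression is at most $L^{-1/3}$ if $K=1/(7C)$. The second is at least $L$ if $K=5/c$.
\end{proof}

Part (a) provides a region of parameters of the kind asked for in \cite{DFZ}, and part (b) shows that its extent in the biases is optimal up to a constant factor. All first derivatives in this region are at most $L^{-1/3}$. Consequently, a box of biases centered at zero that contains a network with a partial derivative of size one must be larger than the box in (a). After enlargement by a constant factor it contains the network in (b). A stability argument that uses only the size of the trained biases is therefore confined to a window of bounded ratio.

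Two questions remain open. We have not identified the constant in front of $L\sqrt\varepsilon$. Also, our biases are constructed from the weights, and we do not know whether gradient descent on a natural loss produces biases of this kind.

\appendix
\section{Auxiliary results}

We use Gordon's inequality \cite{Gordon85} in the following form. Let $(X_{ip})$ and $(Y_{ip})$ be finite centered Gaussian arrays with $\E X_{ip}X_{jq}\le\E Y_{ip}Y_{jq}$ for all indices, and with equality whenever $i=j$. Then, for all real $\psi_{ip}$, the variable $\min_i\max_p(Y_{ip}+\psi_{ip})$ stochastically dominates $\min_i\max_p(X_{ip}+\psi_{ip})$. By approximation, this extends to continuous processes and continuous $\psi$ on compact metric spaces. No convexity is required. The processes in the next proof are those of \cite{Gordon88}.

\begin{lemma}\label{lem:gordon}
Let $I$ be a $\sigma$-compact metric space. For $\ell\in[t]$, let $h_\ell,y_\ell:I\to\R^n$ and $s_\ell:I\to\R$ be continuous. Let the $M_\ell$ be independent Gaussian matrices and the $G_\ell,g_\ell$ independent Gaussian vectors. Then
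\begin{multline*}
 \Prob\big(\exists i\in I\ \forall\ell:\ \|y_\ell-M_\ell h_\ell\|\le s_\ell\big)\\
 \le\Prob\big(\exists i\in I\ \forall\ell:\ \big\|y_\ell-\|h_\ell\|G_\ell\big\|\le\ip{g_\ell,h_\ell}+\zeta\|h_\ell\|+s_\ell\big)+te^{-n\zeta^2/2},
\end{multline*}
where $h_\ell,y_\ell,s_\ell$ are evaluated at $i$.
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $I$ is compact. Let $\gamma_\ell$ be independent standard normal variables. Outside an event of probability $te^{-n\zeta^2/2}$, all $\gamma_\ell$ are at most $\zeta\sqrt n$. The $\ell$th constraint on the left then implies
\begin{equation}\label{eq:aug}
 \|y_\ell-M_\ell h_\ell\|+n^{-1/2}\gamma_\ell\|h_\ell\|-\zeta\|h_\ell\|-s_\ell\le0 .
\end{equation}
We replace the constraints \eqref{eq:aug} by those on the right, one at a time, and show that the probability does not decrease.

Condition on the variables of all other layers. The indices that satisfy the other constraints form a compact set, which we may assume to be nonempty. For $i$ in this set and unit vectors $p$, put
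\[
 Y_{ip}=\ip{p,Mh}+n^{-1/2}\gamma\|h\|,\qquad X_{ip}=\|h\|\ip{G,p}-\ip{g,h},\qquad \psi_{ip}=-\ip{p,y}-\zeta\|h\|-s,
\]
where we have dropped the index $\ell$. Then
\[
 \E Y_{ip}Y_{jq}-\E X_{ip}X_{jq}=\frac1n\big(1-\ip{p,q}\big)\big(\|h(i)\|\|h(j)\|-\ip{h(i),h(j)}\big).
\]
This is nonnegative, and it vanishes for $i=j$. The constraint \eqref{eq:aug} says that $\max_p(Y_{ip}+\psi_{ip})\le0$, and the new constraint says that $\max_p(X_{ip}+\psi_{ip})\le0$. Gordon's inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:identity}
For $x,a\in\R^n$ and $\lambda\in\R$,
\[
 \|x-(1+\lambda)a\|^2+\lambda\|x\|^2=(1+\lambda)\big(\|x-a\|^2+\lambda\|a\|^2\big).
\]
In particular, if $\lambda\ge-1$, $\|x-a\|\le s$, and $e$ is a unit vector orthogonal to $a$, then
\[
 \ip{e,x}^2+\lambda\|x\|^2\le(1+\lambda)\big(s^2+\lambda\|a\|^2\big).
\]
\end{lemma}

\begin{proof}
The identity follows by expanding both sides. For the inequality, note that $\ip{e,x}=\ip{e,x-(1+\lambda)a}$.
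\end{proof}

\begin{lemma}\label{lem:tanh}
For all $a,x\in\R$, we have $|\tanh x-\tanh a|\le\big(1-\tfrac13\tanh^2(a/2)\big)|x-a|$.
\end{lemma}

\begin{proof}
If the segment from $a$ to $x$ meets the interval $(-|a|/2,|a|/2)$, it first covers a length $|a|/2$ outside this interval. Thus at least one third of the segment lies outside the interval. On that part $\tanh'\le1-\tanh^2(a/2)$, and elsewhere $\tanh'\le1$.
\end{proof}

\end{document}
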